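# Lower Bounds for Survival Function Estimation under k-wise Negative Dependence and the Optimality of the Linear Wavelet Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $\{X_i\}$ be a stationary sequence on $[0,1]$ with a bounded marginal density, whose survival function lies in a sufficiently large ball of $B^s_{p,q}$, where $\sigma=s-1/p\ge1$. Assume that any $k\ge2$ of the variables are negatively orthant dependent. We prove that, uniformly in $k$, the minimax root mean square error in the uniform norm has order
$$k^{-1}\log\big(1+kn^{-\sigma/(1+2\sigma)}\big)+\sqrt{(\log n)/n},$$
and that Doosti's linear wavelet estimator attains it at a suitable resolution. In particular, no estimator improves on Doosti's rate $n^{-\sigma/(1+2\sigma)}$ when $k\le n^{\sigma/(1+2\sigma)}$. We also find the minimax $L_{p'}$ rates for $\max(2,p)\le p'<\infty$ and two-sided bounds for deviation probabilities. For pairwise or three-wise independent samples from the same class, not required to be stationary, the minimax root mean square uniform error is asymptotic to $\log n/(2\pi\sigma\sqrt n)$. The linear wavelet estimator attains this constant.

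**Key words:** Besov space. Minimax lower bound. Negative dependence. Pairwise independence. Survival function. Wavelets

## INTRODUCTION

Consider lifetimes $X_1,\dots,X_n$ with a common distribution function $F$ and survival function $\bar F=1-F$. Bagai and Prakasa Rao [1] studied the empirical survival function under association, and Doosti and Zarei [2] did so under negative association. Doosti [3] expanded $\bar F$ in a wavelet basis and truncated the empirical expansion. For independent data and $\bar F\in B^s_{p,q}$, he bounded the $L_{p'}$ error by a multiple of $n^{-s'/(1+2s')}$, where $s'=s-1/p+1/p'$. He remarked that the bound should extend to negatively dependent variables, and he asked for a comparison with older estimators.

This is the rate of linear density estimation (Donoho *et al.* [4]). It is not sharp for independent data, where Dvoretzky, Kiefer and Wolfowitz [5] obtained the rate $n^{-1/2}$ without any smoothness. Giné and Nickl [6] showed that integrated wavelet density estimators can also reach $n^{-1/2}$.

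Weaker assumptions have been treated mainly through upper bounds. Matuła [7] proved the strong law under the pairwise negative quadrant dependence of Lehmann [8]. Schmidt, Siegel and Srinivasan [9] derived tail bounds from moments of limited order. Panconesi and Srinivasan [10] extended Chernoff's bound to negatively dependent indicators, which gives a uniform error $O(\sqrt{(\log n)/n})$ under full negative dependence. Gnewuch and Hebbinghaus [11] bounded the discrepancy of negatively dependent points, and Suzuki [12] that of $k$-wise independent points. In the other direction, Narayanan [13] showed that a pairwise independent random walk can have an expected maximum of order $\sqrt n\log n$. His bound concerns one statistic. We know of no earlier lower bound that covers all estimators of a smooth survival function in these models and exceeds the order $n^{-1/2}$.

Here we determine how far the rate in [3] can be improved when any $k$ observations are negatively dependent, for compactly supported bounded densities and $\sigma=s-1/p\ge1$. In the uniform norm, the rate and the resolution level of [3] are minimax for all $k$ up to $n^{\sigma/(1+2\sigma)}$. For larger $k$ the rate improves, but never beyond $\sqrt{(\log n)/n}$. For finite $p'\ge\max(2,p)$ it can always be improved, and we find the best rate. When $\sigma>1$ and $k$ is fixed, the wavelet estimator beats the empirical survival function in worst-case uniform risk by a power of $n$. Under pairwise or three-wise independence, without stationarity, we find the exact minimax constant for the mean square uniform error.

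Section 2 gives the model, a moment inequality and two constructions of dependent samples. Section 3 proves the minimax results, and Section 4 lists some open questions.

## PRELIMINARY

Fix $1\le p,q\le\infty$ and $s$ with $\sigma=s-1/p\ge1$. Put
$$\rho=n^{-\sigma/(1+2\sigma)},\qquad\text{so that}\qquad \rho^{2+1/\sigma}=1/n .$$

Let $\phi$ and $\psi$ be a continuous, compactly supported orthonormal scaling function and wavelet, where $\psi$ has $J>s$ vanishing moments [14]. The projection $P_jg=\sum_\nu\langle g,\phi_{j,\nu}\rangle\phi_{j,\nu}$ reproduces constants, and its kernel satisfies
$$|K_j(x,y)|\le C2^j\,\mathbf 1\{|x-y|\le C2^{-j}\}.\tag{2.1}$$
A survival function does not vanish at $-\infty$, so we use the Besov seminorm
$$|g|_{s,p,q}=\Big\|\Big(2^{j(s+1/2-1/p)}\|\langle g,\psi_{j,\cdot}\rangle\|_{\ell_p}\Big)_{j\ge0}\Big\|_{\ell_q}.$$
For smooth compactly supported $g$, integration by parts gives
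$$2^{j(1/2-1/p)}\|\langle g,\psi_{j,\cdot}\rangle\|_{\ell_p}\le C2^{-ji}\|g^{(i)}\|_p,\qquad 0\le i\le J.\tag{2.2}$$

Let $\mathcal F$ consist of the distribution functions $F$ that have a density supported in $[0,1]$ and bounded by $M$, and that satisfy $|\bar F|_{s,p,q}\le M$. Fix a distribution function $F_0\in C^\infty(\mathbb R)$ whose density $f_0$ is positive on $(0,1)$ and zero elsewhere. We assume throughout that
$$M>\max(\|f_0\|_\infty,\ |\bar F_0|_{s,p,q}).$$
Positive constants $c,C$, and those implied by $\asymp$, may depend on these fixed objects and on $p'$. They do not depend on $n$, $k$ or $\varepsilon$.

The estimator of [3] is
$$\bar F_{n,j}=\sum_\nu\hat\alpha_{j,\nu}\phi_{j,\nu},\qquad \hat\alpha_{j,\nu}=\frac1n\sum_{i=1}^n\int_{-\infty}^{X_i}\phi_{j,\nu}(t)\,dt .$$
Write $\mathbb F_n$ for the empirical distribution function and $D=\mathbb F_n-F$. Then $\bar F_{n,j}=P_j(1-\mathbb F_n)$, so
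$$\bar F_{n,j}-\bar F=(F-P_jF)-P_jD.\tag{2.3}$$
Summing the wavelet expansion over the levels from $j$ on gives the usual bias bound
$$\|F-P_jF\|_{p'}\le C2^{-j(\sigma+1/p')},\qquad F\in\mathcal F,\quad p\le p'\le\infty.\tag{2.4}$$

For $k\in\{2,3,\dots,\infty\}$, call a sequence *$k$-wise negatively dependent* ($k$-wise ND) if
$$P(X_i\le x_i,\ i\in A)\le\prod_{i\in A}P(X_i\le x_i),\qquad P(X_i>x_i,\ i\in A)\le\prod_{i\in A}P(X_i>x_i)$$
for all real $x_i$ and all finite sets $A$ of at most $k$ indices. The case $k=2$ is pairwise negative quadrant dependence, and $k=\infty$ is the usual ND property. Let $\mathcal N_k$ be the set of laws of strictly stationary $k$-wise ND sequences with marginal distribution in $\mathcal F$.

The first lemma compares moments with those of an independent sample, in the spirit of [9, 10]. Negative dependence does not permit a termwise comparison of central moments, so we use the functions
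$$\Psi_l(t)=\frac{(1+t)^l+(1-t)^l}{2}-1=\sum_{i\ge1}\binom l{2i}t^{2i},\qquad g_l(t)=t^2e^{l|t|/2}.$$

**Lemma 1:** Let $X_1,\dots,X_n$ be $k$-wise ND with common distribution $F\in\mathcal F$. Let $W$ be the largest average of $|D|$ over the $2^j$ dyadic subintervals of $[0,1]$ of length $2^{-j}$. Then $\|P_jD\|_\infty\le CW$. Moreover, for all $x$ and all integers $2\le l\le k$,
$$Eg_l(D(x))\le\frac Cn\,e^{l^2/(8n)},\qquad Eg_l(W)\le\frac{C2^j}{n}\,e^{l^2/(8n)}.\tag{2.5}$$

**Proof:** The first claim follows from (2.1), because $D$ vanishes outside $[0,1]$. Next,
$$1+D(x)=\bar F(x)+\frac1n\sum_i\mathbf 1\{X_i\le x\},\qquad 1-D(x)=F(x)+\frac1n\sum_i\mathbf 1\{X_i>x\}.$$
The $l$-th power of either expression is a nonnegative combination of indicators of orthants in at most $l$ variables. Let $D^*$ be the version of $D$ for an independent sample. By Hoeffding's lemma,
$$E(1\pm D(x))^l\le E(1\pm D^*(x))^l\le Ee^{\pm lD^*(x)}\le e^{l^2/(8n)}.$$
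Hence
$$E\Psi_l(D(x))\le e^{l^2/(8n)}-1\le\frac{l^2}{8n}e^{l^2/(8n)}.$$
For $|t|\le1$ we have $1+|t|\ge2^{|t|}$. Since $\log2>1/2$,
$$\Psi_l(t)\ge\max\{l^2t^2/4,\ 2^{l|t|-1}-1\}\ge c\,l^2g_l(t).$$
This proves the first bound in (2.5). The second follows because convexity gives $g_l(W)\le2^j\int_0^1g_l(D(x))\,dx$. ∎

We now construct a $k$-wise ND sample from $F_0$ that imitates a sample from a perturbation of $F_0$. Divide $I=\{x:1/3\le F_0(x)\le2/3\}$ into $N$ equal intervals. Fix a smooth $\beta\ge0$ with support in $(0,1)$ and maximum $1$, and let $\beta_1,\dots,\beta_N$ be its copies rescaled to these intervals, each with maximum $1$. For $a>0$ put
$$\mathcal G=\{F_0\pm a\beta_\nu:\ 1\le\nu\le N\}.$$
We have $\|\beta_\nu'\|_\infty\le CN$, and (2.2) with $i=0$ and $i=J$ gives $|\beta_\nu|_{s,p,q}\le CN^\sigma$. So there is $c_0>0$ such that $\mathcal G$ consists of distribution functions if $aN\le c_0$, and $\mathcal G\subset\mathcal F$ if $aN^\sigma\le c_0$.

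**Lemma 2:** Let $n\ge6$ and $aN\le c_0$, and put
$$w=\min\Big\{1,\ \frac{N}{54na^2}\,e^{-\min(3ka,\,108na^2)}\Big\}.$$
There is a stationary $k$-wise ND law $\mathsf P_0$ with marginal $F_0$. For each $G\in\mathcal G$ there are a stationary ND law $\mathsf P_G$ and a law $Q_G$ on $\mathbb R^n$, both with all marginals equal to $G$. These can be chosen so that, as laws of $(X_1,\dots,X_n)$,
$$\mathsf P_0\ge\frac w{4N}\sum_{G\in\mathcal G}Q_G,\qquad \mathsf P_G\ge\frac12Q_G.\tag{2.6}$$
If also $aN^\sigma\le c_0$, then for every estimator $S$ and every seminorm,
$$\sup_{P\in\mathcal N_k}P\Big(\|S-\bar F\|\ge\frac a2\min_\nu\|\beta_\nu\|\Big)\ge\frac w4.\tag{2.7}$$

**Proof:** Let $L=2n$. We start from the one-dimensional Latin hypercube sample of McKay, Beckman and Conover [15],
$$U_i=(\tau(i)-V_i)/L,\qquad 1\le i\le L.$$
Here $\tau$ is a uniform random permutation, the $V_i$ are uniform on $[0,1)$, and all are independent. Its negative dependence is known [11, 15], but we need a quantitative margin. We claim that if at least $l$ of the numbers $u_1,\dots,u_h\in[0,1]$ are at most $2/3$, then
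$$P(U_1\le u_1,\dots,U_h\le u_h)\le e^{-y}\prod_{i=1}^hu_i,\qquad y=\frac1{6n}\binom l2.\tag{2.8}$$

The event says that $\tau(i)\le\kappa_i:=\lfloor Lu_i+V_i\rfloor$ for $i\le h$. The $\kappa_i$ are independent with means $Lu_i$. Given their ordered values $\kappa_{(1)}\le\dots\le\kappa_{(h)}$, the event has probability
$$\prod_{i=1}^h\frac{(\kappa_{(i)}-i+1)_+}{L-i+1}.$$
For $0\le t<\kappa\le L$,
$$\frac{\kappa-t}{L-t}\le\frac\kappa L\exp\Big\{-t\Big(\frac1\kappa-\frac1L\Big)\Big\}.$$
The $l$ smallest $\kappa_i$ are at most $2L/3+1\le3L/4$. If the product is nonzero, each of them therefore satisfies $1/\kappa_i-1/L\ge1/(6n)$. So the product is at most $e^{-y}\prod_i(\kappa_i/L)$, and taking expectations proves (2.8). The vector $(1-U_i)$ has the same law as $(U_i)$, so the corresponding bound holds for upper orthants.

For a fixed distribution function $G$, the block $(G^{-1}(U_i))_{i\le L}$ is thus exchangeable and ND. Let $Q_G$ be the law of any $n$ of its coordinates.

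Now choose $G$ at random, independently of $(U_i)$. Take each member of $\mathcal G$ with probability $w/(2N)$, and take $F_0$ otherwise. The resulting mixed block has marginal $F_0$. To see that it is $k$-wise ND, take $x_1,\dots,x_h$ with $h\le\min(k,L)$. Suppose that $l$ of these points lie in $I$, and that $l_\nu$ lie in the support of $\beta_\nu$. Since $a\beta_\nu/F_0\le3a$ on $I$ and the signs are symmetric,
$$E\prod_iG(x_i)\le\Big(1+\frac wN\sum_\nu\Psi_{l_\nu}(3a)\Big)\prod_iF_0(x_i)\le\Big(1+\frac wN\Psi_l(3a)\Big)\prod_iF_0(x_i).$$
Every possible $G$ maps $I$ into $[1/3,2/3]$. By (2.8), it is enough to prove that
$$\frac wN\Psi_l(3a)\le e^y-1 .$$
Both sides vanish for $l\le1$. For $l\ge2$ we use
$$\Psi_l(3a)\le9a^2\binom l2e^{3la},\qquad e^y-1\ge ye^{y/2},\qquad \frac y2\ge\frac{l^2}{48n}.$$
They give
$$\frac{\Psi_l(3a)}{e^y-1}\le54na^2\exp\Big(3la-\frac{l^2}{48n}\Big)\le54na^2e^{\min(3ka,\,108na^2)}\le\frac Nw .$$
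Upper orthants are handled in the same way, with $1-G$ in place of $G$.

Concatenate independent copies of the mixed block and shift the sequence by an independent offset, uniform on $\{0,\dots,L-1\}$. This gives a stationary law $\mathsf P_0$. For each offset the sequence is $k$-wise ND with marginal $F_0$, so the same is true of $\mathsf P_0$. Define $\mathsf P_G$ in the same way from the block with fixed $G$. With probability at least $1/2$, the first $n$ observations lie in one block. This proves (2.6).

Finally, let $A_0$ and $A_G$ be the events in (2.7) for $F=F_0$ and $F=G$. The triangle inequality gives $Q_G(A_0)+Q_G(A_G)\ge1$. By (2.6),
$$\mathsf P_0(A_0)+w\max_G\mathsf P_G(A_G)\ge w/2,$$
and (2.7) follows. ∎

For $a\le c_0$, the choice $N=\lfloor(c_0/a)^{1/\sigma}\rfloor$ is allowed in (2.7). It gives
$$w\ge c\min\big\{1,\ (\rho/a)^{2+1/\sigma}e^{-\min(3ka,\,108na^2)}\big\}.\tag{2.9}$$

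The second construction produces exact three-wise independence. Let $B$ be the density of a sum of four independent uniform variables on $[-1/2,1/2]$. Round a real number $u$ to the integer $z$ with probability $B(z-u)$. The Fourier transform of $B$ has zeros of order four at the nonzero integers. Poisson summation therefore shows that these probabilities sum to one, and that the rounding error has first three moments $0$, $1/3$ and $0$ for every $u$. Its modulus is less than $2$.

Given $y\in[4,\infty)^m$ with $\sum_\mu y_\mu=n$, round its first $m-1$ partial sums independently and take differences. This produces nonnegative integers $y_\mu+\zeta_\mu$ with sum $n$. All first and third moments of $\zeta$ vanish. Its covariance matrix $\Gamma$ does not depend on $y$, and
$$v^\top\Gamma v=\frac13\sum_{\mu<m}(v_\mu-v_{\mu+1})^2\le\frac43|v|^2 .$$
List $y_\mu+\zeta_\mu$ copies of each label $\mu$ in uniformly random order. Call the resulting law on $\{1,\dots,m\}^n$ $\Pi_y$.

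**Lemma 3:** Fix $0<\eta<1/10$, let $m=o(\sqrt n)$, and let $n$ be large. Let $\lambda$ be a probability vector with $|m\lambda_\mu-1|\le\eta$ for all $\mu$. Let $\xi$ be a symmetric random vector in $\mathbb R^m$ such that
$$\sum_\mu\xi_\mu=0,\qquad |\xi_\mu|\le\frac n{2m},\qquad E\langle v,\xi\rangle^2\le(1-2\eta)\frac nm|v|^2\quad(v\in\mathbb R^m).$$
Then some exchangeable, three-wise independent law on $\{1,\dots,m\}^n$ with marginal $\lambda$ dominates the measure $(1-2\eta)E\,\Pi_{n\lambda+\xi}$.

**Proof:** Put $\Sigma=\operatorname{diag}\lambda-\lambda\lambda^\top$ and
$$\Lambda=\frac1\eta\Big(\frac{n^2}{n+1}\Sigma-\Gamma-(1-\eta)\operatorname{Cov}\xi\Big).$$
This matrix annihilates constant vectors. If $v$ has sum zero, then
$$v^\top\Sigma v=\min_t\sum_\mu\lambda_\mu(v_\mu-t)^2\ge(1-\eta)|v|^2/m.$$
Hence $\Lambda$ is positive semidefinite for large $n$. Also $\Lambda_{\mu\mu}\le2n/(\eta m)$.

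Let $\xi'$ be the image under $\Lambda^{1/2}$ of a vector of independent fair signs. It is symmetric, has sum zero and has covariance $\Lambda$. Moreover,
$$|\xi'_\mu|\le\sqrt{m\Lambda_{\mu\mu}}\le\sqrt{2n/\eta}\le n/(2m).$$
So all coordinates of $n\lambda+\xi$ and $n\lambda+\xi'$ are at least $4$ for large $n$.

With probability $n^{-2}$, set all $n$ labels equal to a single draw $Y$ from $\lambda$. Otherwise, draw from $\Pi_{n\lambda+\xi}$ with probability $1-\eta$ and from $\Pi_{n\lambda+\xi'}$ with probability $\eta$. This law is exchangeable and has the required domination.

Its count vector has mean $n\lambda$ and covariance
$$n^{-2}\cdot n^2\Sigma+(1-n^{-2})\frac{n^2}{n+1}\Sigma=n\Sigma .$$
The last two components contribute nothing to the third central moments, because $\xi$ and $\xi'$ are symmetric and $\Gamma$ is constant. The first component contributes $nE(e_Y-\lambda)^{\otimes3}$, where $e_Y$ is the $Y$-th unit vector. Thus the counts have the multinomial moments up to order three. For an exchangeable vector, these moments determine the joint law of any three coordinates. Any three labels are therefore independent with law $\lambda$. ∎

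## MAIN RESULTS

All infima below are over all estimators $S$ based on $X_1,\dots,X_n$. Define
$$\delta_{n,k}=\frac{\log(1+k\rho)}k+\sqrt{\frac{\log n}n},\qquad b_{n,k}=\max\{n^{-1/2},\ \min(\rho,1/k)\},$$
where the first term of $\delta_{n,k}$ is zero for $k=\infty$.

**Theorem 1:** Under the assumptions of Section 2, the following hold for all large $n$, uniformly in $2\le k\le\infty$.

(a) In the uniform norm,
$$\inf_S\sup_{\mathcal N_k}\big(E\|S-\bar F\|_\infty^2\big)^{1/2}\asymp\delta_{n,k}.$$
This order is attained by $\bar F_{n,j}$ with $2^j\asymp\delta_{n,k}^{-1/\sigma}$.

(b) For $\max(2,p)\le p'<\infty$,
$$\inf_S\sup_{\mathcal N_k}\big(E\|S-\bar F\|_{p'}^2\big)^{1/2}\asymp n^{-1/p'}\,b_{n,k}^{\,1-2/p'}.$$
This order is attained by $\bar F_{n,j}$ with $2^j\asymp b_{n,k}^{-1/\sigma}$.

For $k\le1/\rho$, part (a) gives the rate $\rho$ and the level $2^j\asymp n^{1/(1+2\sigma)}$, which are those of [3]. In the same range, part (b) gives $n^{-s'/(1+2\sigma)}$. This is faster than $n^{-s'/(1+2s')}$, since $s'=\sigma+1/p'$.

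**Proof:** *Upper bound in (a).* By (2.4), the bias is at most $C\delta_{n,k}$. By (2.3) and Lemma 1, it remains to bound $R=(EW^2)^{1/2}$.

The function $t\mapsto g_l(\sqrt t)$ is convex, so $g_l(R)\le Eg_l(W)$. With $z=lR$, (2.5) becomes
$$z^2e^{z/2}\le y:=C2^jl^2n^{-1}e^{l^2/(8n)}.$$
Since $e^{z/4}-1\le ze^{z/4}\le\sqrt y$, we obtain
$$R\le\frac4l\log(1+\sqrt y),\qquad 2\le l\le k.\tag{3.1}$$

If $k\le\sqrt n$, take $l=k$ and put $x=k\rho$. From $\log(1+x)\ge x/(1+x)$ we get $\delta_{n,k}\ge\rho/(1+x)$, and so $2^j\le Cn\rho^2(1+x)$. Hence $y\le Cx^2(1+x)$ and $1+\sqrt y\le(1+x)^C$. Now (3.1) gives $R\le C\delta_{n,k}$.

If $k>\sqrt n$, take $l=\min(k,\lceil\sqrt{n\log n}\,\rceil)$. Then $y\le n^C$, so
$$R\le C\Big(\frac{\log n}k+\sqrt{\frac{\log n}n}\Big).$$
For finite $k$ in this range, $\log(1+k\rho)\ge(\log n)/(2+4\sigma)$. Thus $R\le C\delta_{n,k}$ again.

*Lower bound in (a).* By (2.7), it is enough to show that (2.9) gives $w\ge c$ for two values of $a$, one comparable to each term of $\delta_{n,k}$.

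For finite $k$, take $a=\log(1+x)/(3k)\le\rho/3$, where $x=k\rho$. Since $\log(1+x)\le x/\sqrt{1+x}$,
$$(\rho/a)^{2+1/\sigma}e^{-3ka}\ge\Big(\frac x{\log(1+x)}\Big)^2\frac1{1+x}\ge1 .$$
Next take $a=\sqrt{(\log n)/(432\sigma n)}$. Then
$$(\rho/a)^{2+1/\sigma}e^{-108na^2}\ge c\,n^{1/(4\sigma)}(\log n)^{-1-1/(2\sigma)}\to\infty .$$

*Upper bound in (b).* Write $b=b_{n,k}$. The claimed rate equals $b(nb^2)^{-1/p'}$. As $n^{-1/2}\le b\le\rho$,
$$1\le nb^2\le b^{-1/\sigma}.\tag{3.2}$$
So (2.4) bounds the bias by $Cb(nb^2)^{-1/p'}$.

If $k\le1/\rho$, then $b=\rho$ and $2^j\asymp nb^2$. Young's inequality and (2.1) give
$$\|P_jD\|_{p'}\le C2^{j(1/2-1/p')}\|D\|_2,$$
and (2.5) with $l=2$ gives $E\|D\|_2^2\le C/n$. These yield the claimed rate.

If $k>1/\rho$, then $1/b=\min(k,\sqrt n)$. Take $l=\lfloor1/b\rfloor$. Since $|t|^{p'}\le Cl^{2-p'}g_l(t)$, (2.1) and (2.5) give
$$E\|P_jD\|_{p'}^{p'}\le CE\|D\|_{p'}^{p'}\le Cb^{p'-2}/n .$$
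This suffices because $p'\ge2$.

*Lower bound in (b).* In Lemma 2 take $N=\lceil nb^2\rceil$ and $a=2^{-\sigma}c_0b$. By (3.2), $aN^\sigma\le c_0$. Either $b\le1/k$ or $b=n^{-1/2}$, so $\min(3ka,108na^2)\le C$ and $w\ge c$. Finally,
$$a\|\beta_\nu\|_{p'}\asymp b(nb^2)^{-1/p'},$$
and (2.7) completes the proof. ∎

**Theorem 2:** Under the assumptions of Section 2, for $n\ge6$, $2\le k\le\infty$ and $0<\varepsilon\le c_0/2$,
$$c\min\Big\{1,\Big(\frac\rho\varepsilon\Big)^{2+1/\sigma}e^{-C\min(k\varepsilon,\,n\varepsilon^2)}\Big\}\le\inf_S\sup_{\mathcal N_k}P\big(\|S-\bar F\|_\infty\ge\varepsilon\big)\le C\Big(\frac\rho\varepsilon\Big)^{2+1/\sigma}e^{-c\min(k\varepsilon,\,n\varepsilon^2)}.$$
The upper bound holds for $\bar F_{n,j}$ at a level $j$ depending on $\varepsilon$.

**Proof:** The lower bound is (2.7) and (2.9) with $a=2\varepsilon$.

For the upper bound, take the least $j\ge0$ for which the right side of (2.4), with $p'=\infty$, is at most $\varepsilon/2$. Then $2^j\le C\varepsilon^{-1/\sigma}$. An error of at least $\varepsilon$ forces $W\ge t:=c\varepsilon$. By Markov's inequality and (2.5),
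$$P(W\ge t)\le C(\rho/\varepsilon)^{2+1/\sigma}\exp\Big(\frac{l^2}{8n}-\frac{lt}2\Big).$$
If $nt\ge2$, choose $l=\min(k,\lceil nt\rceil)$. Then $2\le l\le2nt$, and the exponent is at most $-\min(kt,nt^2)/4$. If $nt<2$, choose $l=2$. The exponent is then at most $1$ and $n\varepsilon^2\le C$, so the bound holds in this case too. ∎

The next result gives the comparison with the empirical estimator.

**Corollary 1:** Under the assumptions of Theorem 1,
$$\sup_{\mathcal N_k}\big(E\|(1-\mathbb F_n)-\bar F\|_\infty^2\big)^{1/2}\asymp\frac{\log(1+kn^{-1/3})}k+\sqrt{\frac{\log n}n}.$$
Let $\sigma>1$ and $k\asymp n^\gamma$ with $\gamma\ge0$. The empirical survival function then misses the minimax rate by a power of $n$ if $\gamma<\sigma/(1+2\sigma)$, and attains it if $\gamma>\sigma/(1+2\sigma)$.

**Proof:** By monotonicity, $\|D\|_\infty\le M2^{-j}+W'$, where $W'=\max_{0\le i\le2^j}|D(i2^{-j})|$. Summing the first bound in (2.5) over the grid shows that $W'$ satisfies the second. The upper bound argument for Theorem 1(a) now applies with $\sigma$ replaced by $1$.

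For the lower bound, use Lemma 2 with $N=\lfloor c_0/a\rfloor$. Under $Q_G$ the mean of $\mathbb F_n$ is $G$, so $E\|\mathbb F_n-F_0\|_\infty^2\ge a^2$. By (2.6), the mean square error under $\mathsf P_0\in\mathcal N_k$ is at least $wa^2/2$. The two choices of $a$ in Theorem 1(a), again with $\sigma$ replaced by $1$, give $w\ge c$. The last assertion follows by comparing the rate with $\delta_{n,k}$. ∎

We now replace negative dependence by independence. Let $\mathcal I_k$ be the set of laws of $(X_1,\dots,X_n)$ under which the coordinates have a common distribution in $\mathcal F$ and any $k$ of them are independent. The vector need not be part of a stationary sequence.

**Theorem 3:** Under the assumptions of Section 2, for $k=2$ and for $k=3$,
$$\inf_S\sup_{\mathcal I_k}\big(E\|S-\bar F\|_\infty^2\big)^{1/2}=(1+o(1))\,\frac{\log n}{2\pi\sigma\sqrt n}.$$
The estimator $\bar F_{n,j}$ with $2^j\asymp n^{1/(2\sigma)}$ attains this constant. The lower bound already holds for exchangeable samples.

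**Proof:** *Upper bound for $k=2$.* We truncate a Fourier expansion, as in the Erdős–Turán inequality [16]. Put $\hat D(\omega)=\int D(x)e^{-2\pi\mathrm i\omega x}dx$. Then $2\pi\mathrm i\omega\hat D(\omega)$ is the centred sample mean of the variables $e^{-2\pi\mathrm i\omega X_i}$, and also $|\hat D|\le\|D\|_2$. Pairwise independence gives
$$E|\hat D(\omega)|^2\le n^{-1}\min\{1,(2\pi\omega)^{-2}\}.$$
Let $D_j(x)=\int_{|\omega|\le2^j}\hat D(\omega)e^{2\pi\mathrm i\omega x}d\omega$. By Minkowski's inequality and Plancherel's theorem,
$$\big(E\|D_j\|_\infty^2\big)^{1/2}\le\frac{\pi^{-1}\log 2^j+C}{\sqrt n},\qquad E\|D_j'\|_\infty^2\le\frac{C4^j}n,\qquad E\|D-D_j\|_2^2\le\frac{C}{n2^j}.$$
Since $P_j$ reproduces constants and satisfies (2.1),
$$\|P_jD\|_\infty\le\|D_j\|_\infty+C2^{-j}\|D_j'\|_\infty+C2^{j/2}\|D-D_j\|_2 .$$
The bias is $O(n^{-1/2})$. The root mean square error is therefore at most
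$$\frac{\log n}{2\pi\sigma\sqrt n}+\frac C{\sqrt n}.$$

*Lower bound for $k=3$.* We construct a peak of logarithmic height that can be either part of $F$ or part of the sampling error. Fix $0<\eta<1/10$ and an integer $T\ge2$, and put
$$m=\lfloor n^{1/(2\sigma)}/\log^3n\rfloor .$$
From now on $n$ is large, and constants may depend on $\eta$ and $T$.

*Step 1: the perturbation.* For $\mu\in\mathbb Z$ let
$$d_\mu=\frac1{\pi(1/2-\mu)}\Big(1-\frac{|1/2-\mu|}{\eta m}\Big)_+ .$$
Shifted harmonic profiles of this kind go back to Menshov's example on orthogonal series and are used in [13]. Since $d_{1-\mu}=-d_\mu$, the $d_\mu$ sum to zero.

The numbers $1/(\pi(1/2-\mu))$ are the Fourier coefficients of $-\mathrm ie^{\mathrm i\omega/2}$ on $(0,2\pi)$, a function of modulus one. The taper $(1-|t|)_+$ is a characteristic function. So the Fourier series of $d$ is an average of functions of modulus one, and convolution with $d$ is a contraction of $\ell_2(\mathbb Z)$.

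Let $\mathcal U$ be the set of integers in $[2\eta m,(1-2\eta)m]$, so that $|\mathcal U|\ge(1-5\eta)m$. For $u\in\mathcal U$, the vector $d^u=(d_{\mu-u})_{\mu=1}^m$ has sum zero. The contraction property gives
$$\sum_{u\in\mathcal U}\langle v,d^u\rangle^2\le|v|^2,\qquad v\in\mathbb R^m.\tag{3.3}$$
Define $A>0$ by $\eta A^2=(1-2\eta)(1-5\eta)$. Let $\epsilon_1,\dots,\epsilon_T$ be fair signs and let $u_1,\dots,u_T$ be uniform on $\mathcal U$, all independent. Put
$$\lambda^{(t)}=\Big(\frac1m,\dots,\frac1m\Big)+\frac A{\sqrt n}\sum_{i\le t}\epsilon_id^{u_i},\qquad 0\le t\le T.$$
These are probability vectors, and $|m\lambda^{(t)}_\mu-1|\le TAm/\sqrt n\to0$.

*Step 2: from labels to lifetimes.* Let $V$ be the sum of a uniform variable on $[0,1]$ and an independent variable with a smooth density supported in $[0,1]$. Turn a label $Y$ into
$$X=F_0^{-1}\big((Y+V)/m \bmod 1\big),$$
using an independent copy of $V$ for each observation. This preserves exchangeability and three-wise independence. A uniform label gives the distribution $F_0$.

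For the labels affected by $d^u$, reduction modulo $1$ has no effect. A label with law $\lambda^{(t)}$ therefore gives the distribution function
$$F_t=F_0+\frac A{\sqrt n}\sum_{i\le t}\epsilon_iH_{u_i},$$
where
$$H_u(x)=\theta(mF_0(x)-u),\qquad \theta(y)=\sum_\mu d_\mu P(\mu+V\le y).$$
Since $0\le V\le2$ and $d_\mu\ge0$ for $\mu\le0$,
$$\|H_u\|_\infty\ge\theta(0)\ge\sum_{\mu\le-2}d_\mu\ge\frac{\log m}\pi-C.\tag{3.4}$$

We check that $F_t\in\mathcal F$. The function $\theta$ vanishes for $|y|\ge\eta m+3$. The density of $V$ is smooth, so $|\theta^{(i)}(y)|\le C/(1+|y|)$ for $1\le i\le J$. Thus $H_u$ is supported where $\eta/2\le F_0\le1-\eta/2$, a set on which $f_0\ge c$. The chain rule and a change of variable give
$$\|H_u'\|_\infty\le Cm,\qquad \|H_u^{(i)}\|_p\le Cm^{i-1/p}\log m\quad(1\le i\le J).$$
Apply (2.2) with $i=1$ when $2^j\le m$ and with $i=J$ otherwise. Since $1\le s<J$, this yields
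$$|H_u|_{s,p,q}\le Cm^\sigma\log^2m=o(\sqrt n).$$
Also $\|H_u'\|_\infty=o(\sqrt n)$. Hence every $F_t$ belongs to $\mathcal F$.

*Step 3: the risk.* Let $\xi=0$ with probability $1-\eta$. Otherwise let $\xi=\epsilon A\sqrt n\,d^u$, with a fresh sign $\epsilon$ and a fresh uniform $u\in\mathcal U$. Then $|\xi_\mu|\le A\sqrt n\le n/(2m)$. By (3.3) and the choice of $A$, the other conditions of Lemma 3 hold as well.

Fix an estimator $S$, and let $\mathcal R$ be its largest mean square uniform error over the exchangeable laws in $\mathcal I_3$. Let $E_t$ denote expectation when we draw all the $\epsilon_i$ and $u_i$, draw labels from $\Pi_{n\lambda^{(t)}}$, and turn them into lifetimes.

For $t<T$, condition on the first $t$ pairs $(\epsilon_i,u_i)$ and apply Lemma 3 to $\lambda^{(t)}$. The vector $n\lambda^{(t)}+\xi$ equals $n\lambda^{(t)}$ with probability $1-\eta$. Otherwise it has the conditional law of $n\lambda^{(t+1)}$. Averaging over the first $t$ pairs gives
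$$\mathcal R\ge(1-2\eta)\Big[(1-\eta)E_t\|S-\bar F_t\|_\infty^2+\eta E_{t+1}\|S-\bar F_t\|_\infty^2\Big].$$
Sum over $0\le t<T$ and collect the terms with the same $E_t$:
$$T\mathcal R\ge(1-2\eta)\sum_{t=1}^{T-1}E_t\Big[(1-\eta)\|S-\bar F_t\|_\infty^2+\eta\|S-\bar F_{t-1}\|_\infty^2\Big].$$
We have $(1-\eta)x^2+\eta y^2\ge\eta(1-\eta)(x+y)^2$. By the triangle inequality, each bracket is at least
$$\eta(1-\eta)\|F_t-F_{t-1}\|_\infty^2\ge\eta(1-\eta)A^2\theta(0)^2/n.$$
With (3.4), this gives
$$\mathcal R\ge\Big(1-\frac1T\Big)(1-\eta)(1-2\eta)^2(1-5\eta)\,\frac{(\pi^{-1}\log m-C)^2}n .$$
Finally, $\log m\sim(\log n)/(2\sigma)$. Let $n\to\infty$, and then let $T\to\infty$ and $\eta\to0$. ∎

**Remark 1:** Theorem 2 of [3] bounds pointwise deviation probabilities by $C(\rho/\varepsilon)^{2r}$, and the proof of strong consistency there uses $r>1+1/(2\sigma)$. For fixed finite $k$, no estimator satisfies such a bound uniformly over $\mathcal N_k$ for any $r$ in that range. To see this, use (2.7) with $N=1$, $a=c_0$ and evaluation at a maximum point of $\beta_1$. An error of size $c_0/2$ then has worst-case probability at least $c\,e^{-3kc_0}/n$, whereas $\rho^{2r}=o(1/n)$. Our unfavourable laws depend on $n$, so this does not contradict strong consistency.

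**Remark 2:** None of the upper bounds uses stationarity. If stationarity is imposed in Theorem 3, the root mean square minimax risk is still asymptotically at least half the stated value. Indeed, take the exchangeable laws in the proof for sample size $2n$, then concatenate and shift them as in Lemma 2. Doubling the sample size and requiring the observations to lie in one block each cost a factor $1/2$ in mean square error.

## CONCLUSION AND SUGGESTIONS

For the classes considered here, the uniform rate $n^{-\sigma/(1+2\sigma)}$ of [3] is the minimax rate under $k$-wise negative dependence whenever $k\le n^{\sigma/(1+2\sigma)}$. With a suitable resolution, the same estimator has the optimal order for every $k$. It also has the optimal mean square constant under pairwise and three-wise independence when stationarity is not imposed.

Several questions remain. Our resolution levels depend on $\sigma$ and $k$, and we have not studied a choice based on the data. We have not treated $L_{p'}$ loss with $p'<p$. We also do not know the exact constant in Theorem 3 for stationary sequences, or for the mean uniform error in place of its root mean square.
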